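# Causal Networks: A Short Proof That d-Separation Is Sound

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Verma and Pearl proved that, in a directed acyclic graph (DAG) built from a causal input list of a semi-graphoid, every d-separation is a valid independence. This paper gives a shorter proof of their theorem, in full generality and directly from the definition of an active path. Two sets of nodes are read off the DAG, and their independence is established in one pass through the input list. The proof builds no auxiliary graph, and its only operations on a path are to append one arc or to keep an initial segment. Soundness for DAGs with functional dependencies follows.

## INTRODUCTION

Probability theory and database theory each have a way of saying that $Y$ carries no information about $X$ once $Z$ is given. Write $I(X,Z,Y)$ for such a statement, where $X$, $Y$ and $Z$ are disjoint subsets of a finite set $U$ of variables, and let juxtaposition denote union. A collection of such statements is a *semi-graphoid* if it is closed under the following rules [Dawid, 1979], [Verma and Pearl, 1988]:

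| | | |
|---|---|---|
| symmetry | $I(X,Z,Y) \Leftrightarrow I(Y,Z,X)$ | (1.a) |
| decomposition | $I(X,Z,YW) \Rightarrow I(X,Z,Y)$ | (1.b) |
| weak union | $I(X,Z,YW) \Rightarrow I(X,ZY,W)$ | (1.c) |
| contraction | $I(X,ZY,W)\ \&\ I(X,Z,Y) \Rightarrow I(X,Z,YW)$ | (1.d) |

As usual, statements with an empty first or third entry count as true. Adjoining them to a semi-graphoid yields nothing else new.

The main result of [Verma and Pearl, 1988], their Theorem 2, is that these rules suffice to justify d-separation. Their proof is an induction over all separated triplets at once. It has four cases, according to the position of the last variable in the triplet. It partitions that variable's predecessors into eight parts, and it establishes new separations at each step. One case joins two active paths, which calls for a further argument if paths may not repeat nodes (see Lemma 1 of [Geiger, Verma and Pearl, 1989]).

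The proof below fixes one triplet and examines its paths once, before the induction begins. It relies on no earlier result.

## UNDIRECTED GRAPHS

The simplest earlier proof known to me at this generality goes through undirected graphs [Lauritzen, Dawid, Larsen and Leimer, 1990]. The DAG is restricted to the ancestors of $XYZ$, parents of a common child are joined, and directions are dropped. One argument shows that d-separation agrees with ordinary separation in this *moral graph*. It must repair paths, because a head-to-head node may be an ancestor of $X$ or $Y$ without being an ancestor of $Z$. A second argument, by induction on the number of nodes, enlarges the separated sets, deletes a terminal node, and distinguishes cases according to the set containing it.

Later treatments also rest on an intermediate construction. [Fritz and Klingler, 2023] use connectedness of string diagrams, and prove separately that it matches d-separation. [Di Guardia et al., 2026] start from disconnection in a pruned graph and argue for probability distributions. [Chernozhukov et al., 2024], also for distributions, enlarge $X$ and $Y$ until $XYZ$ is ancestral, and join paths to show that separation survives.

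Closest to the present approach is [De Lara, Chancelier and Heymann, 2021]. Their Theorem 5 and Proposition 6 characterize d-separation by a splitting of $Z$ that gives the two sides disjoint closures, and Theorem 1 below is one direction of that characterization. They obtain it from a calculus of binary relations, by distributing equivalence classes of $Z$ between the sides.

The saving here comes from treating $X$ and $Y$ unequally. Everything that $X$ cannot reach is put on the side of $Y$, whether or not it is an ancestor of anything in the triplet. Paths starting from $Y$ then never need to be considered, and no path needs to be joined to another or repaired.

## DIRECTED-ACYCLIC GRAPHS (DAGS)

A *stratified protocol*, or *causal input list*, of a semi-graphoid $M$ orders the variables as $v_1,\dots,v_n$. It assigns to each variable $v$ a subset $B(v)$ of its set of predecessors $P(v)$, such that $M$ contains

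$$I(v,\ B(v),\ P(v)-B(v)). \tag{2}$$

The DAG *generated* by the protocol has an arc $p\to v$, with *tail* $p$, for each $p\in B(v)$. Say that a node *leads to* a set if it belongs to the set or has a descendant in it.

A *path* is a sequence of one or more distinct nodes in which consecutive nodes are joined by an arc of either direction. An interior node is *head-to-head* if both of its arcs on the path point to it. A path is *active* given $Z$ if

- **(a)** none of its arcs has its tail in $Z$, and
- **(b)** each of its head-to-head nodes leads to $Z$.

When the ends of the path lie outside $Z$, condition (a) says exactly that the nodes which are not head-to-head lie outside $Z$, so this is the usual definition. For disjoint $X$, $Y$ and $Z$, the set $Z$ *d-separates* $X$ from $Y$ if no active path runs from $X$ to $Y$. (Admitting paths with repeated nodes could only make this a stronger hypothesis.) The DAG is an *I-map* of $M$ if $I(X,Z,Y)$ is in $M$ whenever $Z$ d-separates $X$ from $Y$.

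With $Z$ fixed, call a set of nodes $S$ *closed* if $B(v)\subseteq S\cup Z$ for all $v\in S$. The first theorem contains all the reasoning about paths.

**Theorem 1:** If $Z$ d-separates $X$ from $Y$, then there are disjoint closed sets $L\supseteq X$ and $R\supseteq Y$ with $Z\subseteq L\cup R$.

**Proof:** Call a node *reached* if some active path runs from $X$ to it, and put

$$L=\{\text{reached nodes that lead to } XZ\},\qquad R=\{\text{nodes that are not reached}\}.$$

Disjointness and the three inclusions are immediate. To check closure, note that if an arc can be appended to an active path from $X$ without violating (a) or (b), then its far end is reached. (Should that end already lie on the path, an initial segment reaches it.) Let $p\to v$ be an arc with $p\notin Z$.

If $p$ is reached then so is $v$, since appending $p\to v$ creates no head-to-head node. Thus $v\in R$ implies $p\in R$.

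If $v\in L$ then $p$ leads to $XZ$, and it remains to reach $p$. When $v$ leads to $Z$, append $v\leftarrow p$ to an active path from $X$ to $v$. Only $v$ can become head-to-head, and (b) allows this. Otherwise there is a directed path $p\to v\to\cdots$ that ends in $X$ and avoids $Z$, and read backwards it is an active path from $X$ to $p$. Thus $p\in L$. QED.

The second theorem is that of Verma and Pearl. Its proof needs nothing further about paths.

**Theorem 2:** The DAG generated by any stratified protocol of any semi-graphoid $M$ is an I-map of $M$.

**Proof:** Let $Z$ d-separate $X$ from $Y$, and take $L$ and $R$ from Theorem 1. Let $X_k$, $Y_k$ and $Z_k$ be the parts of $L-Z$, $R-Z$ and $Z$ that lie among the first $k$ variables. Induct on $k$ to show that $M$ contains

$$I(X_k,Z_k,Y_k). \tag{3}$$

This is trivial for $k=0$. Assume (3), and let $v=v_{k+1}$. If $v\notin L\cup R$, none of the three sets changes. Otherwise, by symmetry, assume $v\in L$. Since $L$ is closed, $B(v)\subseteq X_kZ_k$, so decomposition and weak union turn (2) into

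$$I(v,\ X_kZ_k,\ Y_k).$$

Together with (3), this gives, by symmetry and contraction,

$$I(X_kv,\ Z_k,\ Y_k).$$

If $v\notin Z$, this is (3) for $k+1$. If $v\in Z$, weak union moves $v$ to the middle entry, which again gives (3) for $k+1$.

For $k=n$, statement (3) reads $I(L-Z,\ Z,\ R-Z)$, and decomposition yields $I(X,Z,Y)$. QED.

As an illustration, take the DAG with arcs $x\to z\leftarrow a\to w\leftarrow b\to y$ and $z\to y$, ordered $x,a,z,b,y,w$. Here $z$ d-separates $x$ from $y$. The reached nodes are $x,z,a,w$, so $L=\{x,a,z\}$ and $R=\{b,y\}$. The node $w$, which has a parent on each side, belongs to neither. The induction passes through $I(xa,z,\emptyset)$, $I(xa,z,b)$ and $I(xa,z,by)$.

## FUNCTIONAL DEPENDENCIES

Verma and Pearl also state an extension to deterministic nodes, whose proof they leave to other work (see [Geiger, Verma and Pearl, 1990]). For completeness it is deduced here from Theorem 2. The reduction to ordinary d-separation is known [Mooij, 2026, Lemma 31], and no novelty is claimed for this section.

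Let some variables be designated *deterministic*, with $M$ containing, for each such $v$,

$$I(v,\ B(v),\ U-B(v)-v). \tag{4}$$

Let $D$, the set *determined* by $Z$, be the smallest superset of $Z$ that contains every deterministic variable whose parents all lie in $D$. Then $Z$ *ID-separates* $X$ from $Y$ if every path from $X$ to $Y$ that is active given $Z$ meets $D-Z$.

**Theorem 3:** If $Z$ ID-separates $X$ from $Y$, then $I(X,Z,Y)$ is in $M$.

**Proof:** Suppose a path from $X-D$ to $Y-D$ were active given $D$. It would avoid $D-Z$, since every arc at a node of $D-Z$ has its tail in $D$. Its head-to-head nodes would lead to $Z$, since a directed path can enter $D$ only at a node of $Z$. It would therefore be active given $Z$ and miss $D-Z$, contrary to the hypothesis. So Theorem 2 gives $I(X-D,\ D,\ Y-D)$.

Now take the nodes of $D-Z$ out of the middle entry, latest first. Suppose $I(S,Cv,T)$ has been obtained and $v$ is next. Then $B(v)\subseteq C$, so (4) gives $I(v,C,T)$ and $I(v,C,S)$ by decomposition and weak union. Contraction gives both $I(Sv,C,T)$ and $I(S,C,Tv)$. Keep the first if $v\in X$, and the second otherwise. The process ends with $I(S,Z,T)$, where $X\subseteq S$ and $Y\subseteq T$, and decomposition finishes the proof. QED.

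## CONCLUSIONS

The soundness of d-separation comes down to two observations. First, the nodes that $X$ cannot reach form a closed set, and so do the reached nodes that lead to $XZ$. Second, two disjoint closed sets covering $Z$ stay independent as the variables are introduced in order. The first is checked one arc at a time, and the second costs at most one contraction per variable. The moral graph and its equivalence theorem, the joining and repairing of paths, and the search for new separations inside the induction are all unnecessary.

## ACKNOWLEDGMENT

Theorem 2 is due to Verma and Pearl. Contraction followed by weak union is the step used in their proof and in that of Lauritzen, Dawid, Larsen and Leimer. The splitting in Theorem 1 is due to De Lara, Chancelier and Heymann, who derive probabilistic independence from it in [Heymann, De Lara and Chancelier, 2021]. The two sets have appeared in algorithms: $R-Z$ is the output of the search in [Geiger, Verma and Pearl, 1989], and $L$ corresponds to the nodes marked on top in [Shachter, 1998]. The contribution of this paper is the one-arc verification that these two sets form a splitting, and the resulting direct proof of Theorem 2, which I have not seen elsewhere.

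## REFERENCES

V. Chernozhukov, C. Hansen, N. Kallus, M. Spindler and V. Syrgkanis, 2024. *Applied Causal Inference Powered by ML and AI*. arXiv:2403.02467.

A. P. Dawid, 1979. Conditional independence in statistical theory. *J. Royal Statistical Society B* 41, 1–31.

M. De Lara, J.-P. Chancelier and B. Heymann, 2021. Topological conditional separation. arXiv:2108.03096.

R. Di Guardia, T. Ehrhard, J. Evrard and C. Faggian, 2026. Bayesian networks and proof-nets: the proof-theory of Bayesian inference. arXiv:2602.04045.

T. Fritz and A. Klingler, 2023. The d-separation criterion in categorical probability. arXiv:2207.05740.

D. Geiger, T. Verma and J. Pearl, 1989. d-Separation: from theorems to algorithms. *Fifth Workshop on Uncertainty in AI*. arXiv:1304.1505.

D. Geiger, T. Verma and J. Pearl, 1990. Identifying independence in Bayesian networks. *Networks* 20, 507–534.

B. Heymann, M. De Lara and J.-P. Chancelier, 2021. Causal inference theory with information dependency models. arXiv:2108.03099.

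S. L. Lauritzen, A. P. Dawid, B. N. Larsen and H.-G. Leimer, 1990. Independence properties of directed Markov fields. *Networks* 20, 491–505.

J. M. Mooij, 2026. Causal reasoning with bipartite graphical causal models. arXiv:2608.19831.

R. D. Shachter, 1998. Bayes-Ball: the rational pastime. *Fourteenth Conference on Uncertainty in AI*. arXiv:1301.7412.

T. Verma and J. Pearl, 1988. Causal networks: semantics and expressiveness. *Fourth Workshop on Uncertainty in AI*, 352–359. arXiv:1304.2379.
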